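# A Sharp Lower Bound for the Critical Wealth under VaR Constraint and Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far a general prior can lower the critical wealth level that Zhu, Davey and Zheng (2025) found for a VaR constraint and an unobservable two-state drift. We allow any number of assets and any hidden drift process that is independent of the noise and has a bounded root-mean-square Sharpe ratio. Given this bound and a finite bound on an entropy index of the prior, the one-asset model with two states symmetric about the interest rate has the lowest critical wealth at every confidence level and the highest value for every S-shaped investor. We identify all minimizers. For constant drifts, the two conditions are also necessary for the bound to hold at all horizons and confidence levels. For asymmetric states on opposite sides of the interest rate, with prior mean not on the side of the nearer state, we prove a similar bound with an explicit error term that cannot be dropped in general.

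## 1 Introduction

Basak and Shapiro (2001) introduce a value at risk (VaR) constraint into expected utility maximization, and Dong and Zheng (2020) impose it on the S-shaped investor of Kahneman and Tversky (1979). The constraint requires terminal wealth to reach a floor $L$ with probability at least $1-\varepsilon$. It can be met only if the initial wealth covers the quantile hedging price of the floor, see Föllmer and Leukert (1999).

When the drift is unobservable, this price depends on the prior. Karatzas (1997) maximizes the probability of reaching a goal with an unknown constant drift, and Karatzas and Zhao (2001) treat concave utilities under a general prior. Zhu, Davey and Zheng (2025), henceforth ZDZ, combine the S-shaped utility, the VaR constraint and a two-state prior. They express the critical wealth level $\hat x_\varepsilon$ by one-dimensional integrals and ask what can be done for other priors. Bayes' rule still gives a formula, but with many assets or a switching drift it is an integral in high or infinite dimension.

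Some comparisons are known. If the Sharpe ratio is bounded by $b$, the Gaussian shift inequality (Kuelbs and Li, 1998) gives

$$\hat x_\varepsilon\ge Le^{-rT}\Phi\big(\Phi^{-1}(1-\varepsilon)-b\sqrt T\big),\tag{1.1}$$

where $\Phi$ is the standard normal distribution function. This is the critical wealth of an investor who knows that the Sharpe ratio equals $b$. Choquette-Choo et al. (2023) compare a Gaussian mixture with the scalar mixture obtained by replacing each mean with its norm. Neither result accounts for uncertainty about the direction of the risk premium. Pinelis (2022) gives exact bounds for deterministic Gaussian shifts of even unimodal functions. Ekström and Vaicenavicius (2016) compare priors in an optimal selling problem through the volatility of the filtered drift.

In this paper we show that the two-state model is extremal. We consider $d$ assets and any Sharpe ratio process that is independent of the noise and has root mean square at most $b$. We attach to the prior an index $\kappa$, which is zero when the mean risk premium vanishes and is bounded by a relative entropy in general. If $\kappa$ is finite, the critical wealth is at least that of the ZDZ model with Sharpe ratios $\pm b$ and probability $p=(1+\sqrt{1-e^{-2\kappa}})/2$. Equality holds only for two opposite drift paths with these weights, and the comparison extends to the values of all increasing utilities (Theorem 3.3). For $\kappa=0$ the bound exceeds (1.1) by a factor that tends to 2 as $b\sqrt T\to\infty$. Theorem 3.4 gives a converse for constant drifts and treats asymmetric states up to an explicit error.

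The difficulty is that the filter can be infinite dimensional. We embed the likelihood ratio in a martingale with an auxiliary time variable and show that the index bounds its volatility in terms of its current level alone. This estimate adapts the quadratic interpolation argument of Bennett (1962). We then apply the volatility comparison method of Hajek (1985). A by-product is a sharp Gaussian inequality for bounded random shifts with mean zero.

Section 2 sets up the market, the two-state benchmark and the class of priors. Section 3 contains the theorems and their proofs. Section 4 explains how to compute the bound, Section 5 gives examples, and Section 6 lists open questions.

## 2 Model and Equivalent Problem

Let $W$ be a $d$-dimensional Brownian motion under $\mathbb P$. There is a bank account with constant rate $r$, and there are $d$ stocks with

$$dS(t)=\operatorname{diag}(S(t))\big(\mu(t)\,dt+\sigma\,dW(t)\big),\qquad 0\le t\le T,$$

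where $\sigma$ is a constant invertible matrix. We assume that the Sharpe ratio process $\vartheta(t)=\sigma^{-1}(\mu(t)-r\mathbf 1)$ is independent of $W$ and has paths in

$$\mathcal H=L^2([0,T];\mathbb R^d),\qquad \langle f,h\rangle=\frac1T\int_0^Tf(t)\cdot h(t)\,dt .$$

Thus $\|\vartheta\|$ is the root-mean-square Sharpe ratio. The prior $\nu$ is the law of $\vartheta$ on $\mathcal H$. The investor observes only the augmented price filtration $\mathbb F^S$, which is also generated by $Z(t)=\int_0^t\vartheta(s)\,ds+W(t)$.

An admissible strategy is an $\mathbb F^S$-progressive vector $\Pi$ of amounts invested, with $\int_0^T|\Pi|^2dt<\infty$ a.s., whose wealth

$$e^{-rt}X(t)=x_0+\int_0^te^{-rs}\,\Pi(s)^\top\sigma\,dZ(s)$$

stays nonnegative. This includes the strategies of ZDZ and allows terminal wealth to vanish, as their optimal payoffs do. Let $U:[0,\infty)\to\mathbb R$ be increasing, for example S-shaped. For $L>0$ and $0<\varepsilon<1$ the problem is

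$$\mathcal V(x_0)=\sup\big\{\mathbb E[U(X(T))]:\ \mathbb P(X(T)\ge L)\ge1-\varepsilon\big\},\tag{2.1}$$

with $\sup\emptyset=-\infty$.

### 2.1 Filtering and equivalent formulation

By independence and the Cameron–Martin theorem, there is a measure $Q\sim\mathbb P$ on $\mathcal F_T^S$ under which $Z$ is a Brownian motion, and

$$F:=\frac{d\mathbb P}{dQ}=\int_{\mathcal H}\exp\Big\{\int_0^T\xi(t)\cdot dZ(t)-\frac T2\|\xi\|^2\Big\}\,\nu(d\xi).\tag{2.2}$$

Here $Q$ is the risk-neutral measure. Discounted admissible wealth is a $Q$-supermartingale. By martingale representation, every nonnegative $Q$-integrable claim $C$ can be replicated from the capital $e^{-rT}\mathbb E^Q[C]$. Define

$$\beta_\varepsilon(F)=1-\inf_{k>0}\frac{\varepsilon+\mathbb E^Q[(k-F)^+]}{k}.\tag{2.3}$$

The next statement is the Neyman–Pearson solution of quantile hedging.

**Proposition 2.1.** *We have $\beta_\varepsilon(F)=\min\{Q(A):A\in\mathcal F_T^S,\ \mathbb P(A)\ge1-\varepsilon\}$. The infimum in (2.3) is attained at every $k$ with $\mathbb P(F<k)\le\varepsilon\le\mathbb P(F\le k)$. Problem (2.1) is feasible if and only if*

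$$x_0\ge\hat x_\varepsilon:=Le^{-rT}\beta_\varepsilon(F).$$

*Proof.* If $\mathbb P(A^c)\le\varepsilon$, then for every $k>0$

$$kQ(A^c)-\varepsilon\le\mathbb E^Q[(k-F)1_{A^c}]\le\mathbb E^Q[(k-F)^+].$$

Both inequalities are equalities if $\mathbb P(A^c)=\varepsilon$ and $\{F>k\}\subset A\subset\{F\ge k\}$. Such an $A$ exists for the stated $k$, since $\mathbb P$ is atomless on $\mathcal F_T^S$. For the last claim, take $A=\{X(T)\ge L\}$ in one direction and replicate $L1_A$ in the other. ∎

### 2.2 Two-state benchmark and class of priors

Fix parameters

$$0<a\le b,\qquad \alpha:=\frac a{a+b}\le p<1 .$$

The benchmark is the one-asset ZDZ model in which $\vartheta$ is constant in time and equals $b$ with probability $p$ and $-a$ otherwise. Its quantities carry a star. The condition $p\ge\alpha$ says that the mean premium is nonnegative. By symmetry it is no restriction when $a=b$. Put

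$$c=\frac{b-a}2,\qquad z_0=\frac1{a+b}\log\frac{p(1-\alpha)}{(1-p)\alpha}\ge0,\qquad \kappa^*=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p},$$

$$G(z)=\alpha e^{bz}+(1-\alpha)e^{-az},\qquad g=G'/G,\qquad m(t)=e^{-\kappa^*-abt/2}.$$

Then $G(0)=1$ and $G''=2cG'+abG$, and $g$ increases strictly from $0$ to $b$ on $[0,\infty)$. Since $\alpha e^{bz_0}=pe^{\kappa^*}$ and $(1-\alpha)e^{-az_0}=(1-p)e^{\kappa^*}$, we have

$$pe^{by-b^2t/2}+(1-p)e^{-ay-a^2t/2}=m(t)\,G(z_0+y-ct).\tag{2.4}$$

Hence $F^*=m(T)G(z_0+Z(T)-cT)$ has a continuous law with essential infimum $m(T)$. The level $\hat x_\varepsilon^*=Le^{-rT}\beta_\varepsilon(F^*)$ is the critical wealth in Theorem 3.1 of ZDZ.

Let $R$ be the process $z_0+Z(t)-ct$ reflected at zero, and let $N(t)=m(t)G(R(t))$. Since $G'(0)=0$, Itô's formula gives $dN=Ng(R)\,dZ$ with $N(0)=1$. So $N$ is a $Q$-martingale, and

$$\mathbb E^Q[N(T)^2\mid R(t)]\le N(t)^2e^{b^2(T-t)}.\tag{2.5}$$

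Set $\hat x^R_\varepsilon=Le^{-rT}\beta_\varepsilon(N(T))$. If $a=b$, then $c=0$ and $G$ is even. In that case $N(T)$ has the law of $F^*$ and $\hat x_\varepsilon^R=\hat x^*_\varepsilon$.

We define the index $\kappa(\nu)\in[0,\infty]$ by

$$e^{-\kappa(\nu)}=\inf_{h\in\mathcal H,\ s\ge0}\int\exp\Big\{\langle h,\xi\rangle-\frac s2\big(\|\xi\|^2-ab\big)\Big\}\,\nu(d\xi),\tag{2.6}$$

and the class of priors

$$\mathcal C(a,b,p)=\{\nu:\ \|\xi\|\le b\ \ \nu\text{-a.s.},\ \ \kappa(\nu)\le\kappa^*\}.$$

By (2.4), the benchmark prior has index $\kappa^*$ and belongs to this class. By Jensen's inequality,

$$\kappa(\nu)\le\int\log\frac{d\nu_0}{d\nu}\,d\nu_0\quad\text{whenever }\nu_0\ll\nu,\ \int\xi\,d\nu_0=0,\ \int\|\xi\|^2d\nu_0\le ab.\tag{2.7}$$

So the index is small when the prior is close to one with no mean risk premium and moderate second moment.

For $a=b$ one can take $s=0$ in (2.6), and the class consists of the priors with

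$$\|\vartheta\|\le b\quad\text{and}\quad\inf_{h\in\mathcal H}\mathbb E\big[e^{\langle h,\vartheta\rangle}\big]\ge2\sqrt{p(1-p)}.$$

For $p=1/2$ the second condition is equivalent to $\mathbb E[\vartheta]=0$.

## 3 Main Results

We first bound the mean of a distribution by its index.

**Lemma 3.1.** *Let $\pi$ be a probability measure on $\{\|\xi\|\le b\}$ with mean $\bar\xi$. Suppose that $e^{\kappa(\pi)}\le G(z)$ for some $z\ge0$. Then $\|\bar\xi\|\le g(z)$. If $z>0$ and equality holds, then $e^{\kappa(\pi)}=G(z)$ and $\pi$ is carried by $\{b\eta,-a\eta\}$ for a unit vector $\eta\in\mathcal H$.*

*Proof.* We may assume $\bar\xi\ne0$ and $z>0$, since the case $z=0$ follows by letting $z\downarrow0$. Let $\ell$ be the affine function with $\ell(-a)=e^{az}$ and $\ell(b)=e^{-bz}$. It is strictly decreasing, and positive on $[-b,b]$. With $q=\alpha e^{bz}/G(z)$ we have $g(z)=qb-(1-q)a$, so

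$$\ell(g(z))=qe^{-bz}+(1-q)e^{az}=1/G(z).$$

The quadratic that agrees with $\log\ell$ at $-a$ and $b$, and is tangent to it at $-a$, has the form

$$P(x)=-zx-\frac s2(x+a)(x-b)=(cs-z)x-\frac s2(x^2-ab).$$

Here $s>0$, because $\log\ell$ is strictly concave. For $x\in[-b,b]$ the interpolation remainder is

$$\log\ell(x)-P(x)=\tfrac16(\log\ell)'''(x')\,(x+a)^2(x-b)$$

for some $x'\in[-b,b]$. Since $(\log\ell)'''=2(\ell'/\ell)^3<0$, the remainder is nonnegative and vanishes only at $-a$ and $b$.

Put $\eta=\bar\xi/\|\bar\xi\|$, $h=(cs-z)\eta$ and $x=\langle\eta,\xi\rangle$. As $\|\xi\|^2\ge x^2$,

$$\langle h,\xi\rangle-\frac s2(\|\xi\|^2-ab)\le P(x)\le\log\ell(x).$$

Exponentiating and integrating against $\pi$ gives

$$\ell(g(z))=1/G(z)\le e^{-\kappa(\pi)}\le\ell(\|\bar\xi\|).$$

Therefore $\|\bar\xi\|\le g(z)$. Equality forces $e^{\kappa(\pi)}=G(z)$ and, $\pi$-a.s., $\xi=x\eta$ with $x\in\{-a,b\}$. ∎

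The lemma leads to a comparison of the put prices in (2.3).

**Proposition 3.2.** *If $\nu\in\mathcal C(a,b,p)$, then*

$$\mathbb E^Q[(k-F)^+]\le\mathbb E^Q[(k-N(T))^+]\qquad\text{for all }k>0.\tag{3.1}$$

*If $a=b$ and equality holds for some $k>m(T)$, then $\nu=p\delta_{b\eta}+(1-p)\delta_{-b\eta}$ for a unit vector $\eta\in\mathcal H$.*

*Proof.* **Step 1: an auxiliary martingale.** Let $(\phi_j)$ be an orthonormal basis of $\mathcal H$ and write $\xi_j=\langle\xi,\phi_j\rangle$. Take independent Brownian motions $B_j$ on another probability space, with expectation $\tilde{\mathbb E}$. Define

$$\Lambda_\xi(t)=\exp\Big\{\sum_j\xi_jB_j(t)-\frac t2\|\xi\|^2\Big\},\qquad M(t)=\int\Lambda_\xi(t)\,\nu(d\xi),\qquad \pi_t(d\xi)=\frac{\Lambda_\xi(t)}{M(t)}\,\nu(d\xi).$$

Under $Q$ the variables $\int_0^T\phi_j\cdot dZ$ are independent $\mathcal N(0,T)$. By (2.2), $M(T)$ has the $Q$-law of $F$.

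We have $d\Lambda_\xi=\Lambda_\xi\sum_j\xi_j\,dB_j$ and $\tilde{\mathbb E}[\Lambda_\xi(t)^2]\le e^{b^2t}$. By the stochastic Fubini theorem, $M$ is a continuous square-integrable martingale with $M(0)=1$ and

$$d\langle M\rangle(t)=V(t)\,dt,\qquad V(t)=M(t)^2\,\Big\|\int\xi\,\pi_t(d\xi)\Big\|^2.$$

**Step 2: the volatility bound.** Fix $t$, $h\in\mathcal H$ and $s\ge0$. We claim that

$$\int\exp\Big\{\langle h,\xi\rangle-\frac s2(\|\xi\|^2-ab)\Big\}\Lambda_\xi(t)\,\nu(d\xi)\ge m(t)\quad\text{a.s.}$$

If the series in $\Lambda_\xi(t)$ is cut off at $j=n$, this follows from (2.6) applied to $h+\sum_{j\le n}B_j(t)\phi_j$ and $s+t$. The truncated exponentials converge in measure and are bounded in $L^2$ of the product space. So they converge in $L^1$, which proves the claim.

The left side is continuous in $(h,s)$. Taking the infimum over a countable dense set gives

$$e^{\kappa(\pi_t)}\le M(t)/m(t)\quad\text{a.s.}\tag{3.2}$$

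In particular $M(t)\ge m(t)$, and by continuity this holds for all $t$ simultaneously. The inequality (3.1) is now clear for $k\le m(T)$, so we assume $k>m(T)$.

For $x\ge m(t)$ define $\zeta(t,x)\ge0$ and $\Sigma(t,x)$ by

$$m(t)G(\zeta(t,x))=x,\qquad \Sigma(t,x)=x\,g(\zeta(t,x)).$$

The function $\Sigma$ is increasing in $x$. Lemma 3.1 and (3.2) yield

$$V(t)\le\Sigma(t,M(t))^2\quad\text{for almost every }(t,\omega).\tag{3.3}$$

**Step 3: a convex comparison function.** For $t<T$ let

$$w(t,z)=\mathbb E^Q[(k-N(T))^+\mid R(t)=z],\qquad v(t,x)=w(t,\zeta(t,x)).$$

Write $\tau=T-t$. The transition law of reflected Brownian motion is (Harrison, 1985)

$$\Gamma(\tau,z,y):=Q(R(T)>y\mid R(t)=z)=\Phi\Big(\frac{z-y-c\tau}{\sqrt\tau}\Big)+e^{-2cy}\,\Phi\Big(\frac{-z-y+c\tau}{\sqrt\tau}\Big).$$

Let $y_k=\zeta(T,k)>0$. The definition of $w$ and the martingale property of $N$ give

$$w(t,z)=m(T)\int_0^{y_k}G'(y)(1-\Gamma)\,dy,\qquad m(t)G(z)=m(T)\Big(1+\int_0^\infty G'(y)\,\Gamma\,dy\Big).\tag{3.4}$$

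Thus $w$ is smooth and solves $w_t+\frac12w_{zz}-cw_z=0$. Using $G''=2cG'+abG$, we obtain

$$v_t+\tfrac12\Sigma^2v_{xx}=0\qquad\text{on }\{t<T,\ x>m(t)\}.$$

Direct differentiation shows that, for $z>0$,

$$\Gamma_z=C(\tau,z)\,e^{-cy-y^2/(2\tau)}\sinh(yz/\tau),$$

where $C(\tau,z)>0$ does not depend on $y$. Differentiate both identities in (3.4) with respect to $z$ and divide. With $\psi(y)=G'(y)e^{-cy-y^2/(2\tau)}>0$, this gives

$$v_x(t,m(t)G(z))=-\frac{\int_0^{y_k}\psi(y)\sinh(yz/\tau)\,dy}{\int_0^\infty\psi(y)\sinh(yz/\tau)\,dy}.$$

The function $\partial_z\log\sinh(yz/\tau)=(y/\tau)\coth(yz/\tau)$ is strictly increasing in $y$. Its weighted average over $(0,y_k)$ is therefore smaller than that over $(0,\infty)$, so the ratio has a strictly negative $z$-derivative. Hence

$$-1<v_x<0,\qquad v_{xx}>0.$$

Also, (2.5) implies $|v(t,x)-(k-x)^+|\le x(e^{b^2\tau}-1)^{1/2}$.

**Step 4: comparison.** For $\gamma>0$, the process $M+\gamma$ stays strictly above $m$. Apply Itô's formula to $v(t,M(t)+\gamma)$ on $[0,T']$ and let $T'\uparrow T$. The stochastic integral has mean zero because $v_x$ is bounded. We obtain

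$$v(0,1+\gamma)-\tilde{\mathbb E}[(k-M(T)-\gamma)^+]=\frac12\,\tilde{\mathbb E}\int_0^Tv_{xx}(t,M+\gamma)\big(\Sigma(t,M+\gamma)^2-V\big)\,dt.$$

The integrand is nonnegative by (3.3). Let $\gamma\downarrow0$ and use $v(0,1)=w(0,z_0)$ and Fatou's lemma:

$$\mathbb E^Q[(k-N(T))^+]-\mathbb E^Q[(k-F)^+]\ge\frac12\,\tilde{\mathbb E}\int_0^T1_{\{M>m\}}\,v_{xx}(t,M)\big(\Sigma(t,M)^2-V\big)\,dt\ge0.$$

This proves (3.1).

**Step 5: equality.** Suppose that $a=b$ and equality holds. For $t>0$ we have $\tilde{\mathbb E}[M(t)]=1>m(t)$, so $\{M>m\}$ has positive measure. Since $v_{xx}>0$, there is a point $(t,\omega)$ in this set at which (3.2) holds and (3.3) is an equality.

By Lemma 3.1, (3.2) is also an equality there, and $\pi_t$ is carried by $\{\pm b\eta\}$. The measures $\pi_t$ and $\nu$ are equivalent. Replacing $\eta$ by $-\eta$ if necessary, we get $\nu=p'\delta_{b\eta}+(1-p')\delta_{-b\eta}$ with $p'\ge1/2$. As $\Lambda_{b\eta}(t)\Lambda_{-b\eta}(t)=e^{-b^2t}$,

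$$2\sqrt{p'(1-p')}\,e^{-b^2t/2}=M(t)e^{-\kappa(\pi_t)}=m(t)=2\sqrt{p(1-p)}\,e^{-b^2t/2}.$$

Hence $p'=p$. ∎

We can now state the main theorem.

**Theorem 3.3.** *Let $a=b>0$, $1/2\le p<1$ and $\nu\in\mathcal C(b,b,p)$. For any number of assets and any horizon, the following statements hold.*

1. *$\hat x_\varepsilon\ge\hat x_\varepsilon^*$ for every $\varepsilon\in(0,1)$.*
2. *Equality holds for some $\varepsilon\in(0,1)$ if and only if $\nu=p\delta_{b\eta}+(1-p)\delta_{-b\eta}$ for a unit vector $\eta\in\mathcal H$. It then holds for all $\varepsilon$.*
3. *Every distribution of terminal wealth attainable from $x_0$ is attainable in the benchmark from a capital of at most $x_0$. In particular, $\mathcal V(x_0)\le\mathcal V^*(x_0)$ for every increasing $U$ and all $L$, $\varepsilon$.*

*Proof.* Here $N(T)$ has the law of $F^*$, so part 1 follows from (2.3) and (3.1).

For part 2, let $k>m(T)$ be the $\varepsilon$-quantile of $F^*$ under $\mathbb P^*$. By Proposition 2.1 and (3.1),

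$$1-\beta_\varepsilon(F)\le\frac{\varepsilon+\mathbb E^Q[(k-F)^+]}k\le\frac{\varepsilon+\mathbb E^Q[(k-F^*)^+]}k=1-\beta_\varepsilon(F^*).$$

Equality of the critical wealth levels forces equality in (3.1), and Proposition 3.2 identifies $\nu$. Conversely, for such a $\nu$ the variables $F$ and $F^*$ have the same $Q$-law.

For part 3 we use the rearrangement of Dybvig (1988). Let $J$ be the left-continuous quantile function of $X(T)$ under $\mathbb P$. Let $\mathcal U$ be the $\mathbb P^*$-distribution function of $F^*$ evaluated at $F^*$. Then $\mathcal U$ is uniform under $\mathbb P^*$, so $X^*=J(\mathcal U)$ has the distribution of $X(T)$.

For $x\ge0$ put $\varepsilon_x=\mathbb P(X(T)\le x)$. The event $\{X^*>x\}=\{\mathcal U>\varepsilon_x\}$ is an upper level set of $F^*$. If $0<\varepsilon_x<1$, Proposition 2.1 and part 1 give

$$Q(X^*>x)=\beta_{\varepsilon_x}(F^*)\le\beta_{\varepsilon_x}(F)\le Q(X(T)>x).$$

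If $\varepsilon_x\in\{0,1\}$, the two outer terms are equal. Integrating in $x$ gives $\mathbb E^Q[X^*]\le\mathbb E^Q[X(T)]\le e^{rT}x_0$. Depositing any unused capital in the bank preserves the constraint and does not lower the utility. ∎

The next theorem covers asymmetric states and shows that the class of priors is the right one. Put

$$\Delta=\big(1-e^{-abT/2}\big)\Big[\Phi\Big(\frac{cT-z_0}{\sqrt T}\Big)+e^{2cz_0}\,\Phi\Big(\frac{-cT-z_0}{\sqrt T}\Big)\Big].\tag{3.5}$$

If $p>\alpha$, then $\Delta=O(e^{-z_0^2/(2T)})$ as $T\downarrow0$.

**Theorem 3.4.** *Let $0<a\le b$ and $a/(a+b)\le p<1$.*

1. *If $\nu\in\mathcal C(a,b,p)$, then for every $\varepsilon\in(0,1)$*
$$\hat x_\varepsilon\ge\hat x^R_\varepsilon\ge\hat x^*_\varepsilon-Le^{-rT}\Delta .$$
2. *Let $\vartheta$ be constant in time, with an arbitrary law $\nu$ on $\mathbb R^d$. Then $\hat x_\varepsilon\ge\hat x_\varepsilon^R$ for all $T>0$ and all $\varepsilon\in(0,1)$ if and only if $\nu\in\mathcal C(a,b,p)$. Membership of this class is therefore necessary for $\hat x_\varepsilon\ge\hat x_\varepsilon^*$ to hold for all $T$ and $\varepsilon$, and it is sufficient when $a=b$.*
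3. *If $a<b$, the class contains a one-asset prior with constant drift for which $\hat x_\varepsilon/\hat x^*_\varepsilon\to0$ as $T\to\infty$, for every $\varepsilon<1-p$. So the error term in part 1 cannot be dropped.*

*Proof.* **Part 1.** The first inequality follows from (2.3) and (3.1). Let $\tau_0$ be the first time that $z_0+Z(t)-ct$ hits zero. By the first passage formula, the bracket in (3.5) equals $Q(\tau_0<T)$. On $\{\tau_0\ge T\}$ we have $N(T)=F^*$.

On $\{\tau_0<T\}$ we have $N(T)\ge m(T)$. Also, by (2.4), the conditional expectation of $F^*$ at time $\tau_0$ is $m(\tau_0)\le m(0)$ on this event. Jensen's inequality gives

$$\mathbb E^Q[(k-N(T))^+]-\mathbb E^Q[(k-F^*)^+]\le\big((k-m(T))^+-(k-m(0))^+\big)\,Q(\tau_0<T).$$

The first factor on the right is at most $k(1-m(T)/m(0))$, so the right side is at most $k\Delta$. Now use (2.3).

**Part 2.** For constant drifts it suffices to take constant $h$ in (2.6), so membership of the class does not depend on $T$. Sufficiency is part 1.

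For necessity, we first recover (3.1). Given $k>0$, put $\varepsilon=\mathbb P(F\le k)$. If $0<\varepsilon<1$, then $k$ attains the infimum in (2.3) for $F$, and

$$\frac{\varepsilon+\mathbb E^Q[(k-F)^+]}k=1-\beta_\varepsilon(F)\le1-\beta_\varepsilon(N(T))\le\frac{\varepsilon+\mathbb E^Q[(k-N(T))^+]}k .$$

If $\varepsilon=0$ or $\varepsilon=1$, the left side of (3.1) equals $0$ or $k-1$, and (3.1) is immediate.

Both $F$ and $N(T)$ have mean one, so (3.1) also holds for calls. Integrating over $k$ and using (2.5), we get

$$\iint e^{T\xi\cdot\xi'}\nu(d\xi)\,\nu(d\xi')=\mathbb E^Q[F^2]\le\mathbb E^Q[N(T)^2]\le e^{b^2T}\qquad\text{for all }T>0.$$

If the support of $\nu$ contained a point of norm greater than $b$, a small neighbourhood of that point would violate this for large $T$. Hence $|\xi|\le b$ $\nu$-a.s.

Next, (3.1) with $k=m(T)$ gives $F\ge m(T)$ a.s. The variable $F$ is a continuous function of $Z(T)$, which has full support. Therefore

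$$\int e^{h\cdot\xi-T|\xi|^2/2}\,\nu(d\xi)\ge e^{-\kappa^*-abT/2}\qquad\text{for all }h\in\mathbb R^d,\ T>0.$$

By continuity this also holds for $T=0$, so $\kappa(\nu)\le\kappa^*$. The last assertion follows because $\hat x^*_\varepsilon\ge\hat x_\varepsilon^R$ by part 1, with equality when $a=b$.

**Part 3.** Let $\vartheta=\pm\sqrt{ab}$ with equal probabilities. This prior has index zero by (2.7), so it belongs to the class. The event $\{|Z(T)|\ge\sqrt{ab}\,T+\sqrt T\,\Phi^{-1}(\varepsilon)\}$ has probability at least $1-\varepsilon$ in each state. Hence

$$\beta_\varepsilon(F)\le2\Phi\big(\Phi^{-1}(1-\varepsilon)-\sqrt{abT}\big).$$

In the benchmark, an event of probability at least $1-\varepsilon$ has probability at least $1-\varepsilon/(1-p)$ in the state $-a$. The Neyman–Pearson lemma gives

$$\beta_\varepsilon(F^*)\ge\Phi\Big(\Phi^{-1}\big(1-\tfrac{\varepsilon}{1-p}\big)-a\sqrt T\Big).$$

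Since $ab>a^2$, the ratio tends to zero. ∎

The simplest case of Theorem 3.3 is a statement about Gaussian measure.

**Corollary 3.5.** *Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$. Let $\xi$ be a random vector with $\mathbb E[\xi]=0$ and $|\xi|\le b$. If $A$ is a Borel set with $\gamma_d(A)=2\Phi(y)-1$ for some $y>0$, then*

$$\mathbb E[\gamma_d(A-\xi)]\ge\Phi(y-b)-\Phi(-y-b).$$

*Equality holds for the strip $A=\{|x_1|\le y\}$ and $\xi=(\pm b,0,\dots,0)$.*

*Proof.* Take $T=1$, $p=1/2$, $\vartheta\equiv\xi$ and $\varepsilon=\mathbb E[\gamma_d(A-\xi)]=\mathbb P(Z(1)\in A)$. The optimal benchmark event is $\{|Z(1)|>y_\varepsilon\}$, where

$$\Phi(y_\varepsilon-b)-\Phi(-y_\varepsilon-b)=\varepsilon.$$

Theorem 3.3 gives $2\Phi(-y)=\gamma_d(A^c)\ge2\Phi(-y_\varepsilon)$. So $y\le y_\varepsilon$, which is the claim. ∎

**Remark 3.6.** If $A$ or the law of $\xi$ is symmetric, Corollary 3.5 follows directly from the Neyman–Pearson lemma. Its content is that no symmetry is needed. The closest geometric statement known to us is due to Bezdek and Schneider (2010), see Lemma 6.6 of Akopyan and Karasev (2012). It says that among convex bodies whose largest inscribed ball is a given ball centred at the origin, a strip maximizes every rotation invariant absolutely continuous measure.

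## 4 Algorithm

The bounds require only scalar root finding, whatever the number of assets and the dimension of the filter.

**Step 0.** Input $T$, $\varepsilon$, a bound $b$ for $\|\vartheta\|$, a number $a\in(0,b]$, and an upper bound $\bar\kappa$ for the index, for instance from (2.7). If $\bar\kappa=\infty$, return (1.1).

**Step 1.** Find the unique $p\in[\alpha,1)$ with $\kappa^*=\bar\kappa$, and compute $z_0$.

**Step 2.** Write $D(x)=\Phi((y_+-x)/\sqrt T)-\Phi((y_--x)/\sqrt T)$. Find $y_-<0<y_+$ such that

$$G(y_-)=G(y_+),\qquad pD(z_0-cT+bT)+(1-p)D(z_0-cT-aT)=\varepsilon.$$

**Step 3.** Compute $\hat x^*_\varepsilon=Le^{-rT}(1-D(z_0-cT))$. Return $\hat x_\varepsilon^*$ if $a=b$, and $\hat x^*_\varepsilon-Le^{-rT}\Delta$ otherwise.

Problem (2.1) is infeasible for every initial wealth below the returned value.

## 5 Numerical Examples

### 5.1 Zero mean premium

Let $\mathbb E[\vartheta]=0$ and $\|\vartheta\|\le b$. The table shows the two lower bounds as fractions of $Le^{-rT}$.

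| $b\sqrt T$ | $\varepsilon$ | Bound (1.1) | Theorem 3.3 (attained) |
|---|---|---|---|
| 1 | 0.01 | 0.908 | 0.984 |
| 1 | 0.05 | 0.740 | 0.918 |
| 2 | 0.01 | 0.628 | 0.927 |
| 2 | 0.05 | 0.361 | 0.671 |

The last column is $2\Phi(-y)$, where $\Phi(y-b\sqrt T)-\Phi(-y-b\sqrt T)=\varepsilon$. As $b\sqrt T\to\infty$, we have $y=b\sqrt T+\Phi^{-1}(\varepsilon)+O(e^{-b^2T})$. So the ratio of the last two columns tends to 2.

### 5.2 Asymmetric states and regime switching

Take the ZDZ data $r=0.05$, $\sigma=0.2$, $T=1$ and mean drift $0.07$. As the two states, take the end points $0.03$ and $0.1$ of their drift grid. Then

$$a=0.1,\quad b=0.25,\quad p=4/7,\quad \kappa^*\approx0.167,\quad z_0\approx3.44,\quad \Delta\approx9.3\times10^{-6}.$$

No prior in $\mathcal C(a,b,p)$ lowers their critical wealth by more than $10^{-5}L$, at any confidence level and with any number of assets.

The results also apply to the Wonham filter. Let $\vartheta$ be a Markov chain on $\{b,-a\}$ that starts at $b$ with probability $p_0\in(0,1)$. Suppose it leaves $b$ at rate $q_1>0$ and leaves $-a$ at rate $q_2>0$. Apply (2.7) with the stationary chain whose corresponding rates are $j/\alpha$ and $j/(1-\alpha)$, where $j=\sqrt{\alpha(1-\alpha)q_1q_2}$. This chain has mean zero and second moment $ab$. The relative entropy formula for Markov chains gives

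$$\kappa(\nu)\le\alpha\log\frac\alpha{p_0}+(1-\alpha)\log\frac{1-\alpha}{1-p_0}+T\Big(\sqrt{\alpha q_1}-\sqrt{(1-\alpha)q_2}\Big)^2,$$

which can be used as $\bar\kappa$ in Section 4.

### 5.3 Role of the assumptions

The index cannot be replaced by the prior mean when $p>1/2$. The known constant Sharpe ratio $(2p-1)b$ lies in $[-b,b]$ and has the same mean as the symmetric benchmark, but its index is infinite. By Theorem 3.4(2), it violates $\hat x_\varepsilon\ge\hat x_\varepsilon^*$ for some $T$ and $\varepsilon$.

Independence of the noise cannot be dropped either. For $d=1$ let

$$\vartheta(t)=\sqrt2\,b\,\operatorname{sgn}(W(T/2))\,1_{\{t>T/2\}}.$$

Its law belongs to $\mathcal C(b,b,1/2)$. However, $Z=W$ on $[0,T/2]$, so the drift is observed, and $\log(d\mathbb P/dQ)$ is normal under $Q$ with variance $b^2T$. The critical wealth then equals the right side of (1.1), which is strictly below $\hat x^*_\varepsilon$.

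## 6 Conclusions

Among hidden drifts independent of the noise, with a given Sharpe ratio bound and a given finite bound on the index, the symmetric two-state model needs the least capital to meet a VaR constraint. It also gives the highest value to every S-shaped investor. For constant drifts, these two conditions characterize the priors for which the capital bound holds at all horizons and confidence levels. For the asymmetric states of Section 2.2 we have a bound with an explicit error, which we do not claim to be optimal.

Two questions remain. Does the asymmetric bound hold without the error term at short horizons when $p>\alpha$? If the Sharpe ratio bound and a nonzero prior mean are prescribed instead of the index, is the smallest critical wealth still attained by a prior with two drift paths?
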